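# A Short Proof of the Reduction Theorem for Color Refinement in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu's reduction theorem states that a smooth convex optimization problem can be solved exactly with one variable and one constraint per color of a reduction coloring. The known proofs introduce auxiliary minimization problems and study their Lagrangians. We give a shorter proof from one observation: along the segment from the color average of a point to the point itself, the initial slopes of the constraints in each color sum to zero, so one of them is nonnegative. The same step handles the objective. The polynomial case, stated in terms of equitable tensors, then follows from the product rule. Our proof requires only that the objective and each constraint function be differentiable and pseudoconvex on the box domain, and it does not require symmetric coefficient tensors.

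**Keywords:** color refinement, convex optimization, dimension reduction, equitable partition, pseudoconvexity

## 1 Introduction

We consider problems of the form

$$\begin{aligned} &\text{minimize } F(x) \\ &\text{subject to } G_i(x) \leq b_i \quad (1\le i\le m), \\ &\qquad\qquad\ \ l \leq x \leq u, \end{aligned}$$

where $x\in\mathbb{R}^n$ and the entries of $l$ and $u$ may be infinite. The set $\{x \mid l\le x\le u\}$ is the *box domain*. A point of the box domain is *feasible* if it satisfies all $m$ constraints.

Color refinement shrinks such a problem by sorting its variables and constraints into colors and keeping one of each per color. This reduction was shown to be exact for linear programs by Grohe et al. [5], and for convex linearly constrained quadratic programs by Mladenov et al. [7]. Zhu [10, Theorem 1] proved it for smooth convex problems whose coloring satisfies certain gradient conditions, and for convex polynomial problems whose coloring is equitable on the coefficient tensors. Zhu and Chen [11, Theorem 3.3] state the first case for differentiable convex functions and apply it to machine learning.

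We give a simpler proof of both cases. Like the earlier proofs, it replaces a feasible point by its color average. It justifies this replacement with one orthogonality relation and the fact that numbers summing to zero cannot all be negative. As a by-product, convexity can be weakened to pseudoconvexity.

Section 2 fixes notation and describes the earlier arguments. Section 3 states and proves the theorem. Section 4 compares the proofs, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Colorings

A *coloring* of a finite set is a partition into nonempty parts called *colors*. Throughout, $\mathcal{P}$ colors the constraints and $\mathcal{Q}$ colors the variables. A vector is *color-constant* if its entries agree within each color. We write $\mathbf{1}_T$ for the indicator vector of a color $T$.

For $x\in\mathbb{R}^n$ and $y\in\mathbb{R}^{\mathcal{Q}}$, define

$$x'_T=\frac{1}{|T|}\sum_{j\in T}x_j,\qquad \Pi y=\sum_{T\in\mathcal{Q}}y_T\mathbf{1}_T,\qquad \hat{x}=\Pi x'.$$

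Thus $\hat{x}$ is color-constant, and $x-\hat{x}$ sums to zero on every color. In the notation of [10], $x'=\Pi^S_{\mathcal{Q}}x$ and $\Pi=\Pi_{\mathcal{Q}}$.

### 2.2 Convexity

A differentiable function $f$ is *pseudoconvex* on the box domain [6] if, for all $x$ and $z$ in that domain,

$$\nabla f(z)\cdot(x-z)\ge 0\quad\Longrightarrow\quad f(z)\le f(x). \tag{1}$$

Every differentiable convex function has this standard property [2, Section 3.1.3]. Indeed, convexity gives $f(z+t(x-z))-f(z)\le t\,(f(x)-f(z))$ for $0<t\le1$. Dividing by $t$ and letting $t\to0$ gives $\nabla f(z)\cdot(x-z)\le f(x)-f(z)$.

### 2.3 Earlier Proofs

The common strategy is to show that if $x$ is feasible, then $\hat{x}$ is feasible and has no larger objective value. When the colors are orbits of a symmetry group, this follows by averaging over the group [1, 4]. Without a group, it follows from matrix identities for linear programs [5] and from simultaneous diagonalization for quadratic objectives [7]. Color averaging is also used to study graph neural networks for quadratic programs [3, 9].

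For the general theorem, Zhu [10] follows an idea from [3] and minimizes $F(z)$ over all $z$ with the same color sums as $x$. A Lagrangian with one multiplier per color shows that $\hat{x}$ solves this auxiliary problem. The argument is then repeated for each function $\sum_{i\in S}G_i$ with $S\in\mathcal{P}$. The proof outlined in [11, Section 3.1] takes the same route.

## 3 Methods

### 3.1 General and Polynomial Problems

In a *general problem*, $F$ and all $G_i$ are differentiable on the box domain.

For polynomial problems, we regard a rank $k$ tensor $M$ as the multilinear form

$$M[v_1,\dots,v_k]=\sum_{j_1,\dots,j_k}M_{j_1\dots j_k}(v_1)_{j_1}\cdots(v_k)_{j_k}.$$

Filling all slots but one gives a vector indexed by the open slot. A *polynomial problem* of degree $d$ has

$$F(x)=\sum_{k=1}^d\frac1k A^{(k)}[x,\dots,x],\qquad G_i(x)=\sum_{k=1}^d\frac1k P^{(k)}[e_i,x,\dots,x].$$

Here $A^{(k)}$ has rank $k$, $P^{(k)}$ has rank $k+1$, and $e_i$ is the $i$th standard basis vector of $\mathbb{R}^m$. We assume no symmetry of these tensors.

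### 3.2 Reduction Colorings and the Reduction Theorem

The following definitions are those of [10], written in the notation above.

**Definition.** For a general problem, $(\mathcal{P},\mathcal{Q})$ is a *reduction coloring* if the following hold at every color-constant point $z$ of the box domain:

- **(R1)** The vector $\nabla F(z)$ and the vectors $\sum_{i\in S}\nabla G_i(z)$, for $S\in\mathcal{P}$, are color-constant.
- **(R2)** The vector $(G_1(z),\dots,G_m(z))$ is color-constant.
- **(R3)** The vectors $b$, $l$, and $u$ are color-constant.

The *reduced problem* has variable $y\in\mathbb{R}^{\mathcal{Q}}$ and objective $F'(y)=F(\Pi y)$. Its constraints are $l'\le y\le u'$ and $G'_S(y)\le b'_S$ for $S\in\mathcal{P}$, where $G'_S(y)=G_i(\Pi y)$ for any $i\in S$. The entries of $b'$, $l'$, and $u'$ are the common values of $b$, $l$, and $u$ on each color.

**Definition.** Suppose each index set of a rank $k$ tensor $M$ is colored. These colorings are *equitable* on $M$ if, for every slot $r$ and every choice of colors $T_s$ for the slots $s\ne r$, the sum

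$$\sum_{j_s\in T_s\ (s\neq r)}M_{j_1\dots j_k}$$

depends only on the color of $j_r$.

**Definition.** For a polynomial problem, $(\mathcal{P},\mathcal{Q})$ is a *reduction coloring* if (R3) holds and, for every $1\le k\le d$, the colorings $(\mathcal{Q},\dots,\mathcal{Q})$ are equitable on $A^{(k)}$ and $(\mathcal{P},\mathcal{Q},\dots,\mathcal{Q})$ are equitable on $P^{(k)}$. The *reduced problem* is the polynomial problem with bounds $b'$, $l'$, $u'$ whose tensors are the block sums

$$A^{(k)\prime}_{T_1\dots T_k}=A^{(k)}[\mathbf{1}_{T_1},\dots,\mathbf{1}_{T_k}],\qquad P^{(k)\prime}_{ST_1\dots T_k}=P^{(k)}[e_i,\mathbf{1}_{T_1},\dots,\mathbf{1}_{T_k}]\quad\text{for any } i\in S.$$

**Theorem 1.** *Let $(\mathcal{P},\mathcal{Q})$ be a reduction coloring of a general or polynomial problem. Suppose that $F$ and each $G_i$ are convex on the box domain, or merely pseudoconvex there. Then:*

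1. *If $x$ is optimal for the original problem, $x'$ is optimal for the reduced problem.*
2. *If $y$ is optimal for the reduced problem, $\Pi y$ is optimal for the original problem.*

The convex case is the theorem of [10].

**Example 3.1** (A pseudoconvex problem). Minimize $(x_1-3)^2+(x_2-3)^2$ over $[0,3]^2$ subject to

$$G_i(x)=\frac{x_i}{1+x_i}\le\frac23\qquad(i=1,2).$$

Each $G_i$ depends on one coordinate and has positive derivative in it, so it is pseudoconvex, although it is not convex. Using one color for the variables and one for the constraints gives a reduction coloring. The reduced optimum $y=2$ yields the original optimum $(2,2)$.

### 3.3 Proof of the Reduction Theorem

#### 3.3.1 General Problems

Let $x$ be feasible. We claim that $\hat{x}$ is feasible and $F(\hat{x})\le F(x)$.

By (R3), each $\hat{x}_j$ is an average of numbers in $[l_j,u_j]$. Hence $\hat{x}$ is in the box domain, and (R1) and (R2) apply to it. Put $G_0=F$ and count $\{0\}$ as one more color. For every $S\in\mathcal{P}\cup\{\{0\}\}$,

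$$\sum_{i\in S}\nabla G_i(\hat{x})\cdot(x-\hat{x})=0, \tag{2}$$

because $\sum_{i\in S}\nabla G_i(\hat{x})$ is constant on each $T\in\mathcal{Q}$, while $x-\hat{x}$ sums to zero on $T$. Some term of (2) is therefore nonnegative, and for its index $i$, (1) gives

$$G_i(\hat{x})\le G_i(x).$$

For $S=\{0\}$, this says $F(\hat{x})\le F(x)$. For $S\in\mathcal{P}$, it shows that $\hat{x}$ satisfies constraint $i$. By (R2) and (R3), all constraints in $S$ are the same inequality at $\hat{x}$, so $\hat{x}$ satisfies them all. This proves the claim.

By its definition, the reduced problem is the original problem restricted to the color-constant points $\Pi y$. If $x$ is optimal, the claim shows that $\hat{x}=\Pi x'$ is optimal among all feasible points, and so among the color-constant ones. If $y$ is optimal for the reduced problem, then $\Pi y$ is feasible and $F(\Pi y)\le F(\hat{x})\le F(x)$ for every feasible $x$. $\square$

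#### 3.3.2 Polynomial Problems

Equitability says that filling all slots but one with indicator vectors of colors produces a color-constant vector. These indicators span the color-constant vectors, so multilinearity gives:

> $(\ast)$ Filling all slots but one of an equitable tensor with color-constant vectors produces a color-constant vector.

Let $z$ be color-constant. Applying $(\ast)$ to $P^{(k)}[\,\cdot\,,z,\dots,z]$ gives (R2).

Next, $F$ and $\sum_{i\in S}G_i$ are linear combinations of the functions $A^{(k)}[x,\dots,x]$ and $P^{(k)}[\mathbf{1}_S,x,\dots,x]$. By the product rule, the gradient of each such function at $z$ is a sum of $k$ vectors, each obtained by leaving one $x$-slot open and putting $z$ in the other $x$-slots. Thus $(\ast)$ also gives (R1).

Finally, substituting $x=\sum_T y_T\mathbf{1}_T$ into $F$ and $G_i$ and expanding produces the block sums as coefficients. The two definitions of the reduced problem therefore agree, and Section 3.3.1 applies. $\square$

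**Remark.** The claim in Section 3.3.1 also shows that the two problems have the same infimum, including when they are infeasible or unbounded.

### 3.4 Necessity of a Convexity Condition

Pseudoconvexity cannot be weakened to quasiconvexity (convexity of the sublevel sets). Minimize the quasiconvex function $F(x)=(x_1-x_2)^3$ over $[0,1]^2$ with no other constraints. Its gradient vanishes whenever $x_1=x_2$, so giving both variables the same color is a reduction coloring. The reduced objective is identically zero, but $F(0,1)=-1$.

## 4 Comparison with Earlier Proofs

The definitions and the averaging strategy come from the work cited in Section 2.3. Equation (2) expresses the same orthogonality that makes the multipliers of [10] exist, and its analogue for group actions underlies Palais's principle of symmetric criticality [8]. Selecting a nonnegative term is a familiar step in proving weak Pareto optimality for multiobjective problems. Our contribution is to apply (2) directly, which removes three parts of the earlier argument.

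- **The auxiliary problems.** The proofs in [10, 11] set up equality-constrained problems, choose multipliers, and rely on the sufficiency of the Lagrange conditions. Here the objective and all constraint colors are settled together by (1) and (2).

- **The inequality for summed constraints.** Those proofs establish $\sum_{i\in S}G_i(\hat{x})\le\sum_{i\in S}G_i(x)$, whereas we need only one index in each color. This requirement is strictly weaker. In Example 3.1, averaging the feasible point $(2,0)$ raises $G_1+G_2$ from $2/3$ to $1$, so the summed inequality fails while our proof still applies.

- **The coordinate calculations.** The polynomial case in [10] derives a gradient formula for symmetric tensors by counting repeated indices with binomial coefficients, and then regroups the gradients and constraint values by color. The single statement $(\ast)$, with the product rule, replaces these calculations.

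## 5 Conclusion

We proved the reduction theorem of [10], in both its general and polynomial forms, using only first-order convexity, one orthogonality relation, and multilinearity. Since the proof uses convexity only through (1), the reduction remains exact when the objective and each constraint function are differentiable and pseudoconvex on the box domain.
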